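# The Covering Threshold of Random Fixed-Size Subset Sums and Sparse Strong Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) asserts that pruning a large random network is enough to approximate any small one. To control the sparsity of the pruned network, Natale, Ferré, Giambartolomei, Giroire and Mallmann-Trenn studied the Random Fixed-Size Subset Sum (RFSS) Problem, in which targets are $\varepsilon$-approximated by sums of exactly $k$ out of $n$ random numbers. They proved that one target is approximated with constant probability when $\binom nk$ is of order $\sqrt k/\varepsilon$. For all targets at once, they need $\log\binom nk$ to be of order $\log^2(k/\varepsilon)$.

We determine the threshold value of $\binom nk$ up to a constant factor, for every $k\le n/2$, for the same class of distributions, and in every fixed dimension $d$. It is $V\log V$, where $V=(\sqrt k/\varepsilon)^d$. In particular, the counting bound is not tight. Failure probability $\delta$ costs only a further factor polynomial in $1/\delta$, which removes the squared logarithm from the sparse SLTH.

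## 1 Introduction

Frankle and Carbin [10] observed that large random networks contain sparse subnetworks that train well. The SLTH asks for subnetworks that need no training at all. It was proved by Malach et al. [16], and Pensia et al. [20] made the overparameterization logarithmic by writing each target weight as an approximate subset sum of random weights.

In that construction, the size of the subsets determines the size of the pruned network. Natale et al. [17] therefore prescribed it, and obtained the following, where $H_2$ is the binary entropy.

**Theorem 1 (Informal statement of the RFSS results of [17]).** *Take $n$ independent samples from a suitable distribution on $\mathbb R$. If $nH_2(k/n)\ge\log_2(k/\varepsilon)$, a given target in $[-\sqrt k,\sqrt k]$ is within $\varepsilon$ of a sum of $k$ samples with constant probability. If $nH_2(k/n)\ge C\log_2^2(k/\varepsilon)$, all such targets are, with probability $1-\varepsilon$.*

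The SLTH needs the second statement, because one random network has to serve all target networks. Counting only shows that $nH_2(k/n)$, which is essentially $\log_2\binom nk$, must be at least of order $\log_2(k/\varepsilon)$. This leaves the following question.

> How large must $\binom nk$ be for the sums of $k$ out of $n$ random numbers, or random vectors, to approximate every target?

### 1.1 Our Contribution

Let $V=(\sqrt k/\varepsilon)^d$, the number of targets in $[-\sqrt k,\sqrt k]^d$ that can be told apart at precision $\varepsilon$. Theorem 2 shows that the answer is $\Theta(V\log V)$, uniformly in $1\le k\le n/2$. In logarithmic terms, the threshold is
$$\log_2\binom nk=d\log_2\frac{\sqrt k}{\varepsilon}+\log_2\log_2\frac{\sqrt k}{\varepsilon}+O(1).$$
Thus the squared logarithm of Theorem 1 is replaced by an expression that is exact up to a bounded number of bits. The double logarithm is a coupon-collector term, which no packing argument detects.

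We also show that the failure probability decays polynomially above the threshold. This settles the problem, raised in [17, Section 5], of reaching probability $1-\varepsilon$ without an extra logarithmic factor. The same section asks for a multidimensional RFSS theorem, and Theorem 2 provides one in every fixed dimension.

The difficulty is that up to $2^{n-o(n)}$ sums are generated by only $n$ samples, so they are far from independent. Even their density near a given point is random, and need not be concentrated. We therefore work at two scales. A local limit theorem counts the sums in small cells. A sieve then shows that, inside a cell, the sums leave as much empty space as independent uniform points would.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 contains the main theorem and its proof, with two lemmas deferred to the appendices. Section 4 applies it to the SLTH. Sections 5 and 6 give open problems and limitations.

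## 2 Related Work

Without a size constraint, Lueker [14] showed that $O(\log(1/\varepsilon))$ samples suffice for all targets. A simpler proof is in [6], and a recent discrete version is in [13]. Logarithmic overparameterization in the SLTH is due to [19, 20]. For Gaussian vectors, [2] gives a bound that is polynomial in $d$ and quadratic in $\log(1/\varepsilon)$, using subsets of size proportional to $n$. Bounds of this kind are applied to structured pruning in [7]. The work closest to ours is [17], from which we take the problem and the class of distributions.

Coupon-collector terms are known in discrete analogues. Erdős and Rényi [9] proved that the subset sums of $\log_2|G|+\log_2\log|G|+O(1)$ random elements cover a finite abelian group $G$. Erdős and Hall [8] and Ma and Tang [15] gave lower bounds by moment methods. The latter obtain half of the second-order term for groups of prime order, using Bonferroni inequalities and a second moment over missed elements. For fixed $k$, thresholds for random additive bases appear in [11]. For number partitioning, Poisson limits in windows containing a bounded expected number of points are proved in [3, 5]. We need windows whose expected number of points is of order $\log\binom nk$.

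Several of our tools are borrowed. Shrinking the uncovered set by random translations is the idea of [9, 14]. Fourier analysis over a randomly selected subset is used in discrepancy theory, for instance in [4]. Our sieve combines Brun's truncation with a cancellation in the manner of Whitney [24]. Lemma 5(iii) is an approximate, fixed-weight relative of Odlyzko's theorem [18] on spans of random sign vectors. Joint densities are bounded using a theorem of Rudelson and Vershynin [22].

## 3 Fixed-Size Random Subset Sum

For a density $f$ on $\mathbb R$, let $f_k$ be the density of a sum of $k$ independent samples.

**Definition 1 (sum-bounded [17]).** *The density $f$ is sum-bounded if there are $c_l,c_u>0$ such that, for every $k\ge1$, we have $f_k\le c_u/\sqrt k$ on $\mathbb R$ and $f_k\ge c_l/\sqrt k$ on $[-\sqrt k,\sqrt k]$.*

Centred Gaussians are sum-bounded, and so is Uniform$[-1,1]$ [17, Lemma 1].

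Fix $d\ge1$ and a sum-bounded $f$. Let $X_1,\dots,X_n\in\mathbb R^d$ have i.i.d. entries with density $f$. Write
$$N=\binom nk,\qquad \gamma=\frac kn,\qquad V=\Big(\frac{\sqrt k}{\varepsilon}\Big)^d,\qquad Q(t)=[-t,t]^d .$$
The *sums* are the $N$ points $\Sigma_S=\sum_{i\in S}X_i$, where $S$ ranges over the $k$-subsets of $[n]$. Put
$$\operatorname{err}(z)=\min_S\|\Sigma_S-z\|_\infty,\qquad \varepsilon^*(t)=\max_{z\in Q(t)}\operatorname{err}(z).$$

**Theorem 2.** *There are $c,C>0$, depending only on $d$ and $f$, such that the following holds for all $1\le k\le n/2$ and $0<\varepsilon,\delta\le1/2$.*

*(a) For every $z\in Q(\sqrt k)$, we have $\Pr(\operatorname{err}(z)<\varepsilon)\ge1-(1+N/V)^{-c}$.*

*(b) If $N\ge\delta^{-C}\,V\log_2V$, then*
$$\Pr\big(\forall z\in Q(\sqrt k)\ \exists S\subset[n],\ |S|=k:\ \|\Sigma_S-z\|_\infty<\varepsilon\big)\ge1-\delta .$$

*(c) If $N\le c\,V\log_2V$, then with probability $1-o(1)$ some $z\in Q(1)$ has $\operatorname{err}(z)\ge\varepsilon$. The $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $k$ and $\varepsilon$.*

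*Remark.* The first hypothesis of Theorem 1 gives $N\ge2^{nH_2(\gamma)}/\sqrt{8k}\ge V/\sqrt8$, so part (a) with $d=1$ contains [17, Theorem 2]. Parts (b) and (c) say that the worst-case error has order $\sqrt k\,(\ln N/N)^{1/d}$ in probability. For example, if $d=1$ and $k=n/2$, the threshold for all targets is
$$n=\log_2(1/\varepsilon)+2\log_2\log_2(1/\varepsilon)+O(1).$$

*Remark.* The decay in (a) cannot be faster than polynomial. Take $d=1$, $k=n/2$ and standard Gaussian samples with sample mean $\bar X$. Then $k\bar X$ and $\Sigma_S-k\bar X$ are independent, each of variance $k/2$. Let $t^2=\ln(4N/V)$. Given $k\bar X\ge(t+1)\sqrt k$, the expected number of sums in $(-\varepsilon,\varepsilon)$ is at most $2e^{-t^2}N/V=1/2$. So the target $0$ is missed with probability at least $(N/V)^{-1-o(1)}$ as $N/V\to\infty$.

For very sparse subsets we also find the constant. Throughout, $\beta=1/(d+10)$.

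**Proposition 1.** *Let $2\le k\le n^\beta$ and $m_k=\min_{|x|\le\sqrt k}f_k(x)$. Then $N\big(2m_k\,\varepsilon^*(\sqrt k)\big)^d/\ln N\to1$ in probability as $n\to\infty$.*

For networks we use the following version of part (b).

**Corollary 1.** *Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. from a mixture that gives weight $p>0$ to the uniform distribution on $Q(1)$. There is $C=C(d,p)$ such that, if $0<\varepsilon\le1/2$, $1\le k\le pn/4$ and*
$$n\ge C\,\frac{\log_2(k/\varepsilon)}{H_2(k/n)},$$
*then $\varepsilon^*(\sqrt k)<\varepsilon$ with probability at least $1-\varepsilon$.*

A restriction $k=O(pn)$ is necessary, since the other component of the mixture may be a distant point mass. Both statements are proved in Appendix C.

### 3.1 Proof of Theorem 2

The letters $c,C$ denote positive constants that depend only on $d$ and $f$ and may change from line to line. Constants with a subscript are fixed. A *box* is an axis-parallel cube, and a region is *empty* if it contains no sum. Put
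$$\lambda(h)=N(h/\sqrt k)^d,$$
so that $\lambda(\varepsilon)=N/V$. We use three elementary facts. First,
$$(1/\gamma)^k\le N\le\min\{(e/\gamma)^k,\,2^n\}.\tag{1}$$
Second, let $E$ be a union of at most two boxes of side $h$, and let $m=|S'\setminus S|\ge1$. Conditioning on the samples in $S$ gives
$$\Pr(\Sigma_S\in E,\ \Sigma_{S'}\in E)\le C(k/m)^{d/2}\,(\lambda(h)/N)^2 .\tag{2}$$
Third, let $S,S'$ be independent uniform $k$-sets and $\gamma\le2/3$. Expectations of convex functions can only increase when sampling without replacement is changed to sampling with replacement [12, Theorem 4]. Hence
$$\mathbb E\,2^{-|S'\setminus S|}\le\big(1-(1-\gamma)/2\big)^k\le(5/6)^k.\tag{3}$$

**Step 1: Reduction to three estimates.** We will find $c_*\le1$ and $C_*$ such that, for large $n$, $z\in Q(\sqrt k)$ and $1\le s\le s_0:=\max\{1,c_*k\}$,
$$\Pr\big(\lambda(\operatorname{err}(z))>e^{C_*s}\big)\le e^{-s},\tag{A}$$
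$$\Pr\big(\lambda(\varepsilon^*(\sqrt k))>e^{C_*s}\ln N\big)\le e^{-s},\tag{B}$$
$$\Pr\big(\lambda(\varepsilon^*(1))<c_*\ln N\big)=o(1).\tag{C}$$
We first deduce the theorem from them.

The function $x/\ln x$ is increasing for $x\ge e$. So, for large $n$, the inequality $N\le\frac12c_*V\log_2V$ implies $N/V\le c_*\ln N$, and (C) gives (c). Likewise, for $K\ge8$, the inequality $N\ge K^2V\log_2V$ implies $N/V>K\ln N$.

Let $\Lambda=1$ for one target and $\Lambda=\log_2V$ for all targets. By (A) and (B), for $1\le s\le s_0$,
$$N\ge e^{Cs}V\Lambda\quad\Longrightarrow\quad\text{the failure probability is at most }e^{-s}.\tag{4}$$
Here the hypothesis forces $n$ to be large.

With a larger constant, (4) also holds for $s>s_0$. Split the sample into $q=\lceil s/s_0\rceil$ groups of size $\lfloor n/q\rfloor$. We have $kq\le2s/c_*$, and the hypothesis gives $n\ge\ln N\ge4kq$. Moreover,
$$\binom{\lfloor n/q\rfloor}{k}\ge\Big(\frac n{2qk}\Big)^k\ge N(2eq)^{-k}\ge Ne^{-2kq}\ge Ne^{-4s/c_*}.$$
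So (4) applies to each group with $s_0$ in place of $s$. All groups fail with probability at most $e^{-qs_0}\le e^{-s}$.

Taking $s=\max\{1,\ln(1/\delta)\}$ proves (b). Taking $s=\ln(N/V)/C$ proves (a) when $N/V$ exceeds a constant.

If $N/V$ is bounded, let $Y$ count the sums in a box of side $h=c\varepsilon$ that lies in $Q(\sqrt k)$ and contains $z$. By (3), $\Pr(|S'\setminus S|\le k/5)\le0.96^k$, so (2) gives $\mathbb E\binom Y2\le C\lambda(h)^2$. Also $\mathbb EY\ge c_l^d\lambda(h)$. For $c$ small,
$$\Pr(Y>0)\ge\mathbb EY-\mathbb E\tbinom Y2\ge c'N/V .$$
Since $1-c'x\le(1+x)^{-c'}$, this completes (a).

**Step 2: The case $k\le n^\beta$.** Here most pairs of $k$-sets are disjoint.

**Lemma 1.** *Let $k\le n^\beta$, and let $E$ be a union of at most two boxes of side $h$, where $\lambda(h)=O(\ln N)$. Put $\mu(E)=N\Pr(\Sigma_{[k]}\in E)$. Then $\Pr(E\text{ is empty})=(1+o(1))e^{-\mu(E)}$, uniformly.*

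*Proof.* We use Suen's inequality ([23]; see [1, Section 8.7]). Suppose events $A_i$ are indexed by the vertices of a graph, and any two disjoint subfamilies with no edge between them are independent. Then
$$\left|\frac{\Pr(\text{no }A_i\text{ occurs})}{\prod_i(1-\Pr A_i)}-1\right|\le e^{y}-1,$$
where, summing over ordered adjacent pairs,
$$y=\sum_{i\sim j}\big(\Pr(A_i\cap A_j)+\Pr A_i\Pr A_j\big)\prod_{l\sim i\text{ or }l\sim j}(1-\Pr A_l)^{-1}.$$
Apply this to the events $\{\Sigma_S\in E\}$, joining intersecting sets. Each has probability at most $C\lambda/N$, where $\lambda=\lambda(h)=O(k\ln n)$, and the degrees are at most $Nk^2/n$. By (2),
$$y\le C\lambda^2k^{2+d/2}n^{-1}e^{C\lambda k^2/n}=o(1).$$
Finally, $(1-\mu(E)/N)^N=(1+o(1))e^{-\mu(E)}$. ∎

A box $E\subset Q(\sqrt k)$ of side $h$ has $c_l^d\lambda(h)\le\mu(E)\le c_u^d\lambda(h)$. Also $s\le k\le\log_2N$.

For (A), take such a box containing $z$, with $\lambda(h)=Cs$. For (B), cover $Q(\sqrt k)$ by at most $N$ such boxes with $\lambda(h)=C\ln N$, and take a union bound.

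For (C), choose $h$ with $c_u^d\lambda(h)=\frac12\ln N$. Then $Q(1)$ contains $N^{1-o(1)}$ disjoint boxes of side $h$. By Lemma 1, the number $Y$ of empty ones satisfies $\mathbb EY\to\infty$ and $\mathbb EY(Y-1)\le(1+o(1))(\mathbb EY)^2$. By Chebyshev's inequality, some box is empty with probability $1-o(1)$. Its centre has error at least $h/2$.

**Step 3: Two lemmas for large $k$.** Call $(n,k)$ *dense* if $n$ is large and $n^\beta/2\le k\le2n/3$. This range leaves room to discard samples in Step 6. In it, $N\ge(3/2)^k$ and every fixed power of $n$ is $e^{o(k)}$. It is enough to prove (A) and (B) with $Ce^{-s}$ on the right, since we may shift $s$ by a constant and adjust $c_*$ and $C_*$.

The first lemma counts the sums in boxes that are small but still contain many of them. We call these boxes *cells*.

**Lemma 2.** *There are $0<c_0\le1\le C_0$ such that, for dense $(n,k)$ and $1\le s\le c_0k$, the following hold with probability at least $1-C_0e^{-s}$.*

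*(i) Every box $J\subset Q(3\sqrt k)$ of side $\eta\in[e^{-c_0k},1]$ contains at least $c_0e^{-C_0\gamma s}\lambda(\eta)$ sums.*

*(ii) The box $Q(1)$ contains at most $C_0\lambda(1)$ sums.*

The second lemma describes the sums inside a cell. The quantity $\pi_J$ below is the expected fraction of empty boxes if those sums were placed independently and uniformly.

**Lemma 3.** *There are $c_1,C_1>0$ with the following property for dense $(n,k)$. Divide a box $J$ of side $\eta\le1$ into $M\ge2$ boxes of side $h$. Let $N_J$ be the number of sums in $J$, and let $\pi_J=(1-1/M)^{N_J}$. Fix $m$ of the small boxes, and let $u$ be the fraction of them that are empty. Then there are random variables $\rho,\Delta\ge0$ with*
$$(1-\rho)\pi_J-\Delta\le u\le\pi_J+\rho+\Delta,$$
$$\mathbb E\rho\le\lambda(h)e^{-c_1k},\qquad \mathbb E\Delta^2\le\frac1m+n^{C_1}e^{C_1\lambda(h)}\Big(N^{-c_1}+\eta+\frac1M\Big).$$

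The proofs are in Appendices A and B.

**Step 4: Proof of (C) for large $k$.** Divide $Q(1)$ into cells of side $\eta=1/\lceil N^{1/(2d)}\rceil$. For a small constant $\kappa$, let $h$ be maximal subject to $\eta/h\in\mathbb N$ and $\lambda(h)\le\kappa\ln N$. Then $\lambda(h)\sim\kappa\ln N$ and $M=N^{1/2-o(1)}$.

Apply Lemma 3 to every cell with $m=M$, and put $\nu=\frac12\min\{c_1,1/(2d)\}$. For $\kappa$ small, $\mathbb E\Delta^2\le N^{-\nu}$ and $\mathbb E\rho=o(1)$. So each cell satisfies $\rho\le1/2$ and $\Delta\le N^{-\nu/4}$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the cells do.

By Lemma 2(ii) with $s=c_0k$, with probability $1-o(1)$ at least three quarters of the cells have $N_J\le4C_0\lambda(h)M$. For $\kappa$ small, these cells have $\pi_J\ge e^{-8C_0\lambda(h)}\ge N^{-\nu/8}$.

Some cell has both properties, and in it $u\ge\frac12N^{-\nu/8}-N^{-\nu/4}>0$. So there is an empty box of side $h$, which proves (C).

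**Step 5: One target, and a partial cover.** Part (i) of the next lemma gives (A).

**Lemma 4.** *There is $c_2>0$ such that the following hold for dense $(n,k)$.*

*(i) If $z\in Q(2\sqrt k)$ and $1\le s\le c_2k/(C_0+1)$, then $\Pr(\lambda(\operatorname{err}(z))>e^{Cs})\le Ce^{-s}$.*

*(ii) Let $1/n\le\lambda(h)\le c_2k$ and $1\le s\le\ln n$. With probability at least $1-Ce^{-s}$, for every $z\in Q(2\sqrt k)$, the set $\{\operatorname{err}>h\}$ fills at most a fraction $\exp(-\frac12c_0e^{-C_0\gamma s}\lambda(h))$ of $z+Q(1)$.*

*Proof.* Let $c_3=\min\{c_0,1/(10d)\}$. Given $h$ with $\lambda(h)\le k$, let $\eta$ be the least multiple of $h$ that is at least $e^{-c_3k}$. Since $h^d\le e^{-0.4k}$, we have $\eta\le2e^{-c_3k}$ and $M\ge e^{0.3k}$. So we can fix $c_2\le c_0$ such that, whenever $\lambda(h)\le c_2k$, the quantities in Lemma 3 satisfy
$$\max\{\eta,\ M^{-1/2},\ \mathbb E\rho\}\le e^{-4c_2k},\qquad \mathbb E\Delta\le m^{-1/2}+e^{-4c_2k}.\tag{5}$$
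On the event of Lemma 2, every cell $J\subset Q(3\sqrt k)$ of side $\eta$ has
$$\pi_J\le e^{-a},\qquad\text{where } a=c_0e^{-C_0\gamma s}\lambda(h).$$

(i) Take $\lambda(h)=1$ and a cell with a corner at $z$. Select the $m=\lceil e^{2(C_0+1)s/d}\rceil^d\le M$ small boxes that form a cube at this corner. If one of them contains a sum, then $\lambda(\operatorname{err}(z))\le m\le e^{Cs}$. Otherwise $u=1$, so on the event of Lemma 2,
$$\rho+\Delta\ge1-e^{-a}\ge\tfrac12c_0e^{-C_0s}.$$
By (5) and Markov's inequality, this has probability at most $Ce^{-s}$.

(ii) Tile space by cells and apply Lemma 3, with $m=M$, to those inside $Q(3\sqrt k)$. By (5) and Markov's inequality, $\sum_J\operatorname{vol}(J)(\rho_J+\Delta_J)\le e^{-2c_2k}$ with probability at least $1-e^{-c_2k}$. Every point of a nonempty small box has error at most $h$. The cells that meet the boundary of $z+Q(1)$ have total volume $O(\eta)$. So the fraction in question is at most $e^{-a}+Ce^{-2c_2k}$.

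Finally, $n^{-C}\le a\le c_2k$, so for large $n$ we have $e^{-a/2}-e^{-a}\ge\frac12ae^{-a}\ge Ce^{-2c_2k}$. ∎

**Step 6: Proof of (B) for large $k$.** Let $n^\beta<k\le n/2$ and $1\le s\le c_*k$. We reserve a few samples and use them to translate a partial cover. Put
$$b=\Big\lceil\frac{16}{c_0c_2\gamma}\Big\rceil .$$
An integer $R=O(\ln n)$ and numbers $h,a>0$ will be chosen below.

*The reserve.* The law of $X_i$ is a mixture that gives weight $(2c_l)^d$ to the uniform law on $Q(1)$. Let $n_1=\lceil C(Rb+s)\rceil$. With probability at least $1-e^{-s}$, at least $Rb$ of the first $n_1$ samples come from this component. Arrange the first $Rb$ of them in $R$ groups of size $b$. For $c_*$ small, $n_1\le n/4$.

The other $n'=n-n_1$ samples are independent of the reserve. We use their sums of size $k'=k-R$, and mark the corresponding quantities with a prime. The pair $(n',k')$ is dense, and $\gamma'\le4\gamma/3$. Lowering $k$ and then $n$ by one unit at a time gives $N'\ge N(\gamma/2)^Re^{-4\gamma n_1}$. Since $\gamma b=O(1)$,
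$$\lambda(h)\le(C/\gamma)^Re^{Cs}\lambda'(h).\tag{6}$$

*The translations.* Let $Q_j=Q(\sqrt k+R-j)$. Then $Q_0\subset Q(2\sqrt{k'})$ and $\operatorname{vol}(Q_0)\le n^d$. Define
$$U_0=\{y:\operatorname{err}'(y)>h\},\qquad U_j=\bigcap_{x\in\text{group }j}(U_{j-1}+x),\qquad a_j=a(b/2)^j .$$
A point outside $U_R$ is within $h$ of a sum of exactly $k$ samples. We will arrange the following.

1. With probability at least $1-Ce^{-s}$, the set $U_0$ fills at most a fraction $e^{-a}$ of $z+Q(1)$ for every $z\in Q_1$.
2. $a_1\ge s+(d+1)\ln n$ and $a_R\ge\ln N$.
3. $\lambda(h)\le e^{Cs}\ln N$.

These imply (B). Suppose $U_{j-1}$ fills at most a fraction $e^{-a_{j-1}}$ of $z+Q(1)$ for every $z\in Q_j$. Then each such $z$ lies in $U_j$ with conditional probability at most $e^{-ba_{j-1}}=e^{-2a_j}$. Hence $\operatorname{vol}(U_j\cap Q_j)\le e^{-a_j}$, except with probability $n^de^{-a_j}$. This supplies the hypothesis for the next round.

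The rounds fail with total probability at most $Rn^de^{-a_1}\le e^{-s}$. If none fails, then $\operatorname{vol}(U_R\cap Q(\sqrt k))\le1/N$, so every target is within $2N^{-1/d}$ of a point outside $U_R$. Thus $\varepsilon^*(\sqrt k)\le h+2N^{-1/d}$, and property 3 gives (B).

*Choice of parameters when $e^{2C_0s}\le\sqrt k$.* Take
$$R=1+\lfloor3C_0\gamma s\rfloor,\qquad \lambda'(h)=\tfrac12c_2\gamma\ln N,\qquad a=\tfrac12c_0e^{-2C_0\gamma s}\lambda'(h).$$
By (1), $1/n'\le\lambda'(h)\le c_2k'$, so Lemma 4(ii) gives property 1. The choice of $b$ gives $a_1\ge2e^{-2C_0\gamma s}\ln N\ge\sqrt k$, and $a_R\ge2^{R-1}a_1\ge\ln N$. This is property 2.

In (6), the factor $\gamma$ in $\lambda'(h)$ cancels one factor $1/\gamma$. The remaining factor $(C/\gamma)^{R-1}$ is $e^{O(s)}$, because $\gamma\ln(C/\gamma)$ is bounded. This is property 3.

*Choice of parameters when $e^{2C_0s}>\sqrt k$.* Now $\ln n=O(s)$. Take $a=s+(d+1)\ln n$, and let $R$ be least with $(b/2)^R\ge n$. Property 2 holds.

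Apply Lemma 4(i) to $(n',k')$ with $s'=2s+(2d+1)\ln n$, which is allowed for $c_*$ small. It gives $h$ with $\lambda'(h)=e^{O(s)}$ and $\mathbb E\operatorname{vol}(U_0\cap Q_0)\le Cn^de^{-s'}$. Markov's inequality gives property 1. Finally, $(C/\gamma)^R\le C^Rnb=n^{O(1)}=e^{O(s)}$, so (6) gives property 3.

This proves (B), and with it Theorem 2. ∎

## 4 Sparse Strong Lottery Ticket Hypothesis (SSLTH)

Let $\sigma$ be the ReLU function. Let $\mathcal F$ be the class of networks
$$x\mapsto\mathbf W_\ell\,\sigma(\mathbf W_{\ell-1}\cdots\sigma(\mathbf W_1x)),\qquad \mathbf W_i\in\mathbb R^{w_i\times w_{i-1}},\quad\|\mathbf W_i\|\le1,$$
where $\|\cdot\|$ is the spectral norm. Put $w=\max_iw_i$. As in [17], the random network is
$$x\mapsto\mathbf M_{2\ell}\,\sigma(\mathbf M_{2\ell-1}\cdots\sigma(\mathbf M_1x)),$$
with $\mathbf M_{2i-1}\in\mathbb R^{2nw_{i-1}\times w_{i-1}}$, $\mathbf M_{2i}\in\mathbb R^{w_i\times2nw_{i-1}}$, and i.i.d. Uniform$[-1,1]$ weights. The *density* of a subnetwork is the fraction of weights it keeps. In this section $\gamma$ is the prescribed density.

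**Theorem 3 (SSLTH for DNNs).** *Let $d$ divide $w_1,\dots,w_\ell$. There is $C=C(d)$ such that the following holds for $0<\gamma,\varepsilon\le1/2$. Suppose $\gamma n\ge8$ and*
$$n\ge C\,\frac{\log_2(\ell w/\varepsilon)}{H_2(\gamma)}.\tag{7}$$
*Then, with probability at least $1-\varepsilon$, every member of $\mathcal F$ is $\varepsilon$-approximated on the Euclidean unit ball by a subnetwork of density at most $\gamma$. The masks of the even layers can be taken constant on $d\times1$ blocks.*

*Proof idea.* We use the construction of [20], as [17] does, and apply Corollary 1 to $d$ target weights at a time. The full proof is in Appendix D.

For $d=1$, condition (7) replaces the squared logarithm of [17, Theorem 3] by a first power. For larger $d$ it gives block-sparse tickets of prescribed density.

### 4.1 Lower bound on the required overparameterization

The packing argument of [17, 20] shows that (7) has the right order at high precision. Take $\ell=1$ and $w_0=w_1=w$. The random network has $4w^2n$ weights, so it has at most $2^{4w^2nH_2(\gamma)}$ subnetworks of density at most $\gamma$. By volume, $\mathcal F$ contains at least $(2\varepsilon)^{-w^2}$ matrices at mutual distance greater than $2\varepsilon$. No subnetwork approximates two of them. Hence
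$$nH_2(\gamma)\ge\tfrac14\log_2\frac1{2\varepsilon}$$
is necessary. For $\varepsilon\le1/(4w)$, this matches (7) up to a constant factor.

## 5 Conclusions

At every sparsity level, fixed-size subset sums cover a cube as well as the same number of independent points, and no better, up to a constant factor.

Two problems remain. The first is to extend Proposition 1 to all $k$. When $k$ is proportional to $n$ we expect a random limit, because the sample mean then shifts the sums on the scale $\sqrt k$. The second is to determine how the constants depend on $d$.

## 6 Limitations and Impact

**Limitations.** The dimension is fixed throughout, and the constants in Theorem 2 are not optimized. Theorem 2(c) is a lower bound for subset sums, not for every way of pruning a network. Our results establish existence and give no efficient pruning algorithm.

**Impact.** The work is theoretical. It quantifies the precision available to constructions that replace a weight by a sparse sum of random weights.

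## Appendix A. Proof of Lemma 2

In Appendices A and B, $|x|$ is the Euclidean norm of a vector, and distances are Euclidean unless stated otherwise.

Both appendices use the following decomposition. Let $\phi(x)=\max\{0,1-|x|\}$. Since $f\ge c_l\phi$ and $c_l\le1/2$, we can write $f=c_l\phi+(1-c_l)\psi$ with a density $\psi\le2c_u$. We generate each entry by first drawing its *label*, $\phi$ or $\psi$. Let $T$ be the set of $i$ for which all entries of $X_i$ have label $\phi$. Except with probability $e^{-cn}$,
$$|T|\ge c_l^dn/2.\tag{8}$$

**Step 1: The density $f$ has finite variance and mean zero.** Definition 1 and Esseen's concentration inequality [21, Chapter III] give
$$2c_l\le\int_{-\sqrt k}^{\sqrt k}f_k\le C\int_{-1}^1|\hat f(t/\sqrt k)|^k\,dt .$$
For independent samples $x,x'$ we have $1-|\hat f(t)|^2=\mathbb E[1-\cos t(x-x')]$. If the second moment were infinite, Fatou's lemma would give $k(1-|\hat f(t/\sqrt k)|^2)\to\infty$ for every $t\ne0$. The last integral would then tend to $0$, a contradiction. The law of large numbers now forces the mean to be zero.

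**Step 2: A good event for the sample.** Put $Y_i=(1,X_i)\in\mathbb Z\times\mathbb R^d$ and $D=[-\pi,\pi]\times\mathbb R^d$. Using only the labels, choose disjoint $T_1,T_2\subset T$ of size $\lfloor c_l^dn/4\rfloor$. For some $c'>0$, except with probability $e^{-cn}$,
$$\sum_{i\in T_j}Y_iY_i^{\mathsf T}\succeq cnI\qquad(j=1,2),\tag{9}$$
$$\sum_{i\in T_1}\big(1-\cos\langle t,Y_i\rangle\big)\ge cn\min\{|t|^2,1\}\qquad(t\in D,\ |t|\le e^{c'n}).\tag{10}$$

Indeed, (9) follows from Hoeffding's inequality applied to each matrix entry. It implies (10) for $|t|\le(d+1)^{-1/2}$. On the rest of $D$, the quantity $\mathbb E\cos\langle t,Y_i\rangle=\cos t_0\prod_{a=1}^d\hat\phi(t_a)$ is at most $1-c$. There we apply Hoeffding's inequality on a net of small constant mesh, which has $O(e^{dc'n})$ points, and use that each summand is $\sqrt{d+1}$-Lipschitz.

Let $L=\{i:|X_i|>\sqrt{n/s}\}$. For $c_0$ small, $L$ is disjoint from $T$. Except with probability $Ce^{-s}$,
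$$|L|\le Cs,\qquad\Big|\sum_{i\notin L}X_i\Big|\le C\sqrt{ns},\qquad\sum_{i\notin L}|X_i|^2\le Cn.\tag{11}$$
Each bound follows from Step 1 and Bernstein's inequality. The three sums have means $O(s)$, $O(\sqrt{ns})$ and $O(n)$. Their variances are $O(s)$, $O(n)$ and $O(n^2/s)$. Their summands are bounded by $1$, $\sqrt{n/s}$ and $n/s$.

Fix a sample satisfying (8)–(11). The only randomness from now on is in independent Bernoulli$(\gamma)$ variables $\xi_1,\dots,\xi_n$ and an auxiliary Gaussian. Stirling's formula gives $\Pr(\sum_i\xi_i=k)\asymp k^{-1/2}$. Given this event, the selected set is uniform. Hence
$$\frac{N_J}{N}\asymp\sqrt k\;\Pr\Big(\sum_i\xi_iY_i\in\{k\}\times J\Big).\tag{12}$$

**Step 3: A local limit estimate on $T_1$.** Let $Z=\sum_{i\in T_1}\xi_iY_i$. Its covariance $\Gamma$ satisfies $ckI\preceq\Gamma\preceq CkI$. Let $\tilde Z=Z+(0,\omega G)$, where $G$ is a standard Gaussian vector and $\omega=e^{-2c_0k}$. Since
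$$|1-\gamma+\gamma e^{ix}|^2=1-2\gamma(1-\gamma)(1-\cos x),$$
inequality (10) bounds the characteristic function of $Z$ by $\exp(-ck\min\{|t|^2,1\})$ for $|t|\le e^{c'n}$. We invert the characteristic function of $\tilde Z$ over $D$, in four regions.

- For $|t|\le k^{-2/5}$, its logarithm is $i\langle t,\mathbb EZ\rangle-\frac12t^{\mathsf T}\Gamma t+O(k^{-1/5})$.
- The region $k^{-2/5}\le|t|\le1$ contributes $O(e^{-ck^{1/5}})$.
- The region $1\le|t|\le e^{c'n}$ contributes $O(\omega^{-d}e^{-ck})$, which is exponentially small in $k$ for $c_0$ small.
- Beyond $e^{c'n}$, the Gaussian factor makes the contribution doubly exponentially small, since $\omega e^{c'n}\ge e^{c'n/2}$ for $c_0$ small.

So the density of $\tilde Z$ on $\mathbb Z\times\mathbb R^d$ differs from that of $\mathcal N(\mathbb EZ,\Gamma)$ by $o(k^{-(d+1)/2})$, uniformly.

Let $J$ have side $\eta\in[e^{-c_0k},2]$. The probability that $\omega|G|>\eta/4$ is doubly exponentially small in $k$. Comparing $J$ with the concentric boxes of sides $\eta/2$ and $2\eta$ gives, for $l\in\mathbb Z$,
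$$c_A\,\eta^dk^{-(d+1)/2}\le\Pr(Z\in\{l\}\times J)\le C\eta^dk^{-(d+1)/2}.\tag{13}$$
The upper bound always holds. For each fixed $A$, the lower bound holds when $\{l\}\times J$ lies within $A\sqrt k$ of $\mathbb EZ$. Conditioning on the $\xi_i$ outside $T_1$, the upper bound and (12) prove (ii).

**Step 4: A change of measure outside $T_1$.** Define
$$p_i=\begin{cases}0&i\in L,\\ \gamma(1+\langle\vartheta,Y_i\rangle)&i\in T_2,\\ \gamma&\text{otherwise,}\end{cases}\qquad\text{where}\quad\Big(\sum_{i\in T_2}Y_iY_i^{\mathsf T}\Big)\vartheta=\Big(|L|,\,-\sum_{i\notin L}X_i\Big).$$
Then $\sum_ip_iY_i=(k,0)$. By (9) and (11), $|\vartheta|\le C\sqrt{s/n}$. So $0\le p_i\le5\gamma/4<1$ for $c_0$ small.

Let $\tilde{\mathbb P}$ make the $\xi_i$ independent Bernoulli$(p_i)$. Under $\tilde{\mathbb P}$, the vector $Z'=\sum_{i\notin T_1}\xi_iY_i$ has mean $(k,0)-\mathbb EZ$. By (11), its total variance is $O(k)$. So, for a suitable $C$, the event
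$$\mathcal E=\{|Z'+\mathbb EZ-(k,0)|\le C\sqrt k\}$$
has $\tilde{\mathbb P}(\mathcal E)\ge1/2$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives
$$\Pr(\mathcal E)\ge\frac14\prod_i\Big(1+\frac{(p_i-\gamma)^2}{\gamma(1-\gamma)}\Big)^{-1}\ge\frac14e^{-C\gamma(|L|+n|\vartheta|^2)}\ge\frac14e^{-C\gamma s}.$$

The event $\mathcal E$ is independent of $Z$. On it, for every $J\subset Q(3\sqrt k)$, the set $(\{k\}\times J)-Z'$ lies within $O(\sqrt k)$ of $\mathbb EZ$. The lower bound in (13), together with (12), proves (i). ∎

## Appendix B. Proof of Lemma 3

If (8) fails, take $\rho=0$ and $\Delta=1$. This adds at most $e^{-cn}\le N^{-c}$ to $\mathbb E\Delta^2$. From now on we condition on labels satisfying (8). The entries remain independent, with densities bounded by $K=\max\{1,2c_u\}$.

We identify sets with their indicator vectors in $\mathbb R^n$. Call a $k$-set $S$ *smooth* if $\frac12\gamma|T|\le|S\cap T|\le\frac54\gamma|T|$, and *rough* otherwise. By Chernoff's bound for sampling without replacement, at most $e^{-ck}N$ sets are rough.

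### B.1 Sets close to a subspace

For small constants $\theta,\kappa>0$, put $r=\lfloor\kappa\ln N\rfloor$ and $\tau=1/(100r^2)$. Note that $1/\tau=n^{O(1)}$. Call a tuple of $k$-sets *unstable* if some $k$-set that is not one of its members lies within $\tau$ of its span.

**Lemma 5.** *The constants $\theta$ and $\kappa$ can be chosen so that the following hold.*

*(i) At most $N^{1-c}$ of the $k$-sets lie within $\theta\sqrt k$ of a given subspace of dimension at most $r$.*

*(ii) At most $N^{1-c}$ smooth sets $S$ have $S\cap T$ within $\tau$ of a given subspace of dimension at most $r$.*

*(iii) For $j\le r$, at most $N^{j-c}$ ordered $j$-tuples are unstable.*

*Proof.* (i) The ball of radius $\sqrt k$ in the subspace has a $\theta\sqrt k$-net with at most $(3/\theta)^r$ points. Each set in question is within $2\theta\sqrt k$ of a net point. Two sets near the same point differ in at most $xk$ coordinates, where $x=16\theta^2$. So each point accounts for at most $(e/(x\gamma))^{xk}$ sets. By (1), this is at most $N^{1/2}$ for $\theta$ small. Now take $\kappa$ small.

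For the other parts we use a standard fact. If $\dim W\le r$, there is a set $I$ of at most $r$ coordinates with
$$\|y\|_\infty\le r\,\|y|_I\|_\infty\qquad(y\in W).\tag{14}$$
To see this, choose the rows of a basis matrix that maximize the absolute determinant. By Cramer's rule, every other row is a combination of them with coefficients in $[-1,1]$.

(ii) Suppose two $0/1$ vectors lie within $\tau$ of $W$ and agree on $I$. By (14), they differ by at most $2(r+1)\tau<1$ in each coordinate, so they are equal. Hence $S\cap T$ takes at most $2^r$ values.

A value of size $j$ comes from $\binom{n-|T|}{k-j}\le N/\binom{|T|}j$ sets. For smooth sets, (1) and (8) give
$$\binom{|T|}j\ge\Big(\frac4{5\gamma}\Big)^{\gamma|T|/2}\ge N^{c}.$$
Take $\kappa$ small.

(iii) Let $S_1,\dots,S_j$ be independent uniform $k$-sets. Suppose $|v-\sum_ia_iS_i|\le\tau$ for a $k$-set $v$ different from all $S_i$. There are two cases.

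*Case 1: some coefficient, say $a_1$, is farther than $1/(4r)$ from $\{-1,0,1\}$.* Fix the other sets, let $W$ be their span, and take $I$ as in (14). Put $(x,y)=(1,-a_1)/\max\{1,|a_1|\}$. Then $xv+yS_1$ is within $\tau$ of $W$, and
$$\min\{|y|,\,|y+x|,\,|y-x|\}\ge1/(8r).\tag{15}$$
Divide $[-1,1]^2$ into squares of side $\tau$. We claim that $S_1$ is determined by $S_1|_I$, $v|_I$ and the square containing $(x,y)$.

Suppose $(S_1',v',x',y')$ has the same data. The vectors $xv+yS_1$ and $x'v'+y'S_1'$ differ by at most $2\tau$ on each coordinate of $I$. By (14), they differ by at most $(4r+2)\tau$ on every coordinate. Therefore
$$\|x(v-v')+y(S_1-S_1')\|_\infty\le(4r+4)\tau<1/(8r),$$
and (15) forces $S_1=S_1'$. So Case 1 has probability at most $r4^r(2/\tau)^2/N$.

*Case 2: every coefficient is within $1/(4r)$ of $\{-1,0,1\}$.* Rounding the coefficients moves each coordinate by at most $1/4$. By integrality we get an exact relation $v=\sum_ia_iS_i$ with $a_i\in\{-1,0,1\}$. Summing the coordinates gives $\sum_ia_i=1$. Since $v$ is not one of the $S_i$, both signs occur.

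Fix one of the at most $3^r$ patterns, say with $a_1=-1$ and $a_2=1$. We bound its probability in two ways.

- Given $S_2,\dots,S_j$, the vector $S_1+v$ is known and has at most $2k$ nonzero coordinates. So the probability is at most $4^k/N$.
- Given $S_3,\dots,S_j$, the vector $\sum_{i\ge3}a_iS_i$ must be positive on $S_1\setminus S_2$ and nonpositive on $S_2\setminus S_1$. Condition also on $S_1\cap S_2$ and $S_1\cup S_2$, and let $t=|S_1\setminus S_2|$. At most one of the $\binom{2t}t\ge2^t$ equally likely splits works. By (3), the probability is at most $(5/6)^k$.

Use the first bound if $N\ge16^k$, and the second otherwise. In both situations it is at most $N^{-1/20}$. So Case 2 has probability at most $3^rN^{-1/20}$.

For $\kappa$ small, the two cases have total probability at most $N^{-c}$. ∎

### B.2 Joint densities

Call a family $F$ of at most $r$ $k$-sets *good* if both of the following hold.

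- Every $S\in F$ is farther than $\theta\sqrt k$ from the span of the other members.
- For every smooth $S\in F$, the vector $S\cap T$ is farther than $\tau$ from the span of $\{S'\cap T:S'\in F,\ S'\ne S\}$.

The empty family is good, and subfamilies of good families are good.

We use [22, Theorem 1.1]: if a random vector has independent coordinates with densities at most $K$, then its orthogonal projection onto any $j$-dimensional subspace has density at most $(CK)^j$. Let $F$ be a linearly independent family of size $j$, with Gram matrix $G_F$. Applying the theorem in each of the $d$ coordinates, the density $p_F$ of $(\Sigma_S)_{S\in F}$ satisfies
$$\|p_F\|_\infty\le C^{j}(\det G_F)^{-d/2}.\tag{16}$$
For good $F$, Gram–Schmidt gives $\det G_F\ge(\theta^2k)^j$, so $\|p_F\|_\infty\le(C/\sqrt k)^{dj}$.

Next, let $F$ be good. Let $t=(t_S)_{S\in F}$ vanish on rough sets and satisfy $\|t\|_\infty\le\eta$. We claim that
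$$\|p_F(\cdot-t)-p_F\|_\infty\le n^C\eta\,(C/\sqrt k)^{dj}.\tag{17}$$

For smooth $S\in F$, the second condition provides a vector $y_S$, supported on $T$, with $|y_S|\le1/\tau$ and $\langle y_S,S'\rangle=\mathbf 1_{S=S'}$ for all $S'\in F$. Adding $\sum_S(y_S)_i\,t_S$ to each $X_i$ therefore shifts the sums by $t$. This moves only entries with density $\phi$, by a total amount of at most $n^C\eta$.

Move these entries one at a time. The function $|\phi(\cdot-x)-\phi|$ is at most $4|x|$ times the uniform density on a set of measure $4$. Inequality (16) still holds when one entry has that uniform density. So a move by $x$ changes the joint density by at most $4|x|(C/\sqrt k)^{dj}$. Summing over the moves proves (17).

### B.3 The sieve

Write $\lambda=\lambda(h)$. Let $\zeta$ stand for any quantity of the form $n^Ce^{C\lambda}(N^{-c}+\eta+1/M)$.

Fix two distinct small boxes $B,B'\subset J$. Call a system of functions $g_S:\mathbb R^d\to[0,1]$, supported on $J$, *admissible* if $g_S=\mathbf 1_{B\cup B'}$ for rough $S$, and
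$$2h^d(1-1/M)\le\int g_S\le2h^d\quad\text{for every }S .$$

**Lemma 6.** *The values of $\mathbb E\prod_S(1-g_S(\Sigma_S))$ for two admissible systems differ by at most $\zeta$.*

*Proof.* Given the sample, form a family $H$ by including each $S$ independently with probability $g_S(\Sigma_S)$. The expectation in the lemma is $\Pr(H=\emptyset)$. For good $F$ of size $j$, (16) gives
$$\Pr(F\subset H)\le(C\lambda/N)^j.\tag{18}$$

*Restricting inclusion–exclusion to good families.* Call a good $F\subset H$ *blocked* if $F\cup\{v\}$ is not good for some $v\in H\setminus F$. Then
$$\Big|\mathbf 1_{H=\emptyset}-\sum_{F\subset H\text{ good}}(-1)^{|F|}\Big|\le\#\{\text{blocked }F\}.\tag{19}$$
This is clear if $H=\emptyset$. Otherwise fix $v\in H$, and cancel each good family containing $v$ against the family obtained by deleting $v$. Only blocked families remain.

We bound the expected number of blocked families in three classes.

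1. *$|F|=r$.* By (18), these contribute at most $(C\lambda)^r/r!\le e^{-r}e^{eC\lambda}$.
2. *$F$ is unstable.* By Lemma 5(iii) and (18), these contribute at most $N^{-c}e^{C\lambda}$.
3. *$|F|=j<r$ and $F$ is not unstable.* Then $\det G_{F\cup\{v\}}\ge\tau^2\det G_F$ for every $k$-set $v\notin F$. By (16),
$$\Pr(F\cup\{v\}\subset H)\le n^C(C\lambda/N)^{j+1}.$$
If $F\cup\{v\}$ is not good, one of its members violates a distance condition. Given the other members, Lemma 5(i) and (ii) leave at most $2N^{1-c}$ choices for it. So there are at most $2(j+1)N^{j+1-c}/j!$ such pairs $(F,v)$. Summing over $j$, these contribute at most $n^CN^{-c}e^{C\lambda}$.

Hence $\Pr(H=\emptyset)$ is within $\zeta$ of $\sum_{F\text{ good}}(-1)^{|F|}\Pr(F\subset H)$.

*Comparing the terms.* For good $F$ of size $j$,
$$\Pr(F\subset H)=\Big(\prod_{S\in F}\int g_S\Big)\,\mathbb E\,p_F(Y),$$
where $Y$ has independent components with densities proportional to the $g_S$. Define $Y'$ in the same way for the second system. Couple $Y$ and $Y'$ so that the rough components are equal and the smooth components are independent.

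Then $Y'-Y$ is a shift of the kind allowed in (17). The pair formed by $Y$ and the smooth components of $Y'-Y$ has a density, so (17) applies almost surely. The two products of integrals differ by at most $(2h^d)^jj/M$. Therefore the two values of $\Pr(F\subset H)$ differ by at most
$$(C\lambda/N)^j\,(n^C\eta+r/M).$$
There are at most $N^j/j!$ families of size $j$, so the differences sum to at most $\zeta$. ∎

*Proof of Lemma 3.* For a small box $B$, put
$$e_B=\prod_S\big(1-\mathbf 1_B(\Sigma_S)\big),\qquad q_B=\prod_{S\text{ rough}}\big(1-\mathbf 1_B(\Sigma_S)\big)\prod_{S\text{ smooth}}\Big(1-\frac{\mathbf 1_J(\Sigma_S)}M\Big).$$
Thus $e_B$ indicates that $B$ is empty. For $B\ne B'$, each of $e_Be_{B'}$, $e_Bq_{B'}$, $q_Be_{B'}$ and $q_Bq_{B'}$ is the product associated with an admissible system. By Lemma 6,
$$\big|\mathbb E(e_B-q_B)(e_{B'}-q_{B'})\big|\le\zeta .$$
Let $\bar q$ be the average of $q_B$ over the $m$ chosen boxes, and let $\Delta=|u-\bar q|$. Expanding the square gives $\mathbb E\Delta^2\le1/m+\zeta$.

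Let $\rho_1$ be the number of rough sums in the chosen boxes, divided by $m$. Let $\rho_2$ be the number of rough sums in $J$, divided by $M$. The definition of $q_B$ gives
$$(1-\rho_1)\pi_J\le\bar q\le\pi_J+\rho_2 .$$
Take $\rho=\rho_1+\rho_2$. By (16) with $j=1$, we have $\mathbb E\rho\le C\lambda e^{-ck}$. ∎

## Appendix C. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* For $k\ge2$, each function $x\mapsto\sqrt kf_k(\sqrt kx)$ is uniformly continuous, being a convolution of a bounded function with an integrable one. By Appendix A, Step 1, the bounded density $f$ has mean zero and finite variance. By the local limit theorem [21, Chapter VII], these functions therefore converge uniformly to a Gaussian density. So they are equicontinuous. They are also at least $c_l$ on $[-1,1]$.

Fix $\xi\in(0,1)$. First choose $h$ with $N(m_kh)^d=(1+\xi)\ln N$. Every box $E$ of side $h$ centred in $Q(\sqrt k)$ has $\mu(E)\ge(1+\xi-o(1))\ln N$. Apply Lemma 1 and a union bound over a $\xi h$-net of $O(N)$ centres. This gives $\varepsilon^*(\sqrt k)\le(\frac12+\xi)h$ with probability $1-o(1)$.

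Now choose $h$ with $N(m_kh)^d=(1-\xi)\ln N$. Near a point where the density of $\Sigma_{[k]}$ equals $m_k^d$, equicontinuity provides $N^{1-o(1)}$ disjoint boxes $E\subset Q(\sqrt k)$ of side $h$ with $\mu(E)\le(1-\xi/2)\ln N$. The second moment argument in Step 2 of Section 3.1 gives $\varepsilon^*(\sqrt k)\ge h/2$ with probability $1-o(1)$. Let $\xi\to0$. ∎

*Proof of Corollary 1.* At least $n'=\lceil pn/2\rceil\ge2k$ samples come from the uniform component, except with probability $e^{-pn/8}$. This is at most $\varepsilon/2$, because $n\ge C\log_2(1/\varepsilon)$. Since $pn/(2k)\ge2$,
$$\log_2\binom{n'}k\ge k\log_2\frac{pn}{2k}\ge c(p)\,k\log_2\frac{en}k\ge c(p)\,nH_2(k/n).$$
For $C$ large, Theorem 2(b) applies to these samples with $\delta=\varepsilon/2$. ∎

## Appendix D. Proof of Theorem 3

Put $p=2^{-d-2}$, $k=\lfloor n\min\{\gamma/2,p/4\}\rfloor$ and $\varepsilon'=\varepsilon/(2\ell w^2)$. For $C$ large, $k\ge4$. By concavity, $H_2(k/n)\ge cH_2(\gamma)$. Also $nH_2(k/n)\ge2k$, and any fixed multiple of $\log_2k$ is at most $k+O(1)$. Hence (7) implies the hypothesis of Corollary 1 with precision $\varepsilon'$.

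**Construction.** Consider layer $i$ of the target. Assign two sets of $n$ hidden neurons to each input coordinate $x_j$, and delete their other incoming edges. In the first set, keep the remaining weight $u$ only if it is positive, so that the neuron outputs $u^+\sigma(x_j)$. In the second set, keep it only if it is negative, so that the neuron outputs $u^-\sigma(-x_j)$. Here $u^\pm=\max\{\pm u,0\}$.

Split the outputs into blocks of size $d$. Let $v\in\mathbb R^d$ be the weights from a hidden neuron to one block. With probability $1/4$ we have $u^\pm\ge1/2$, and then $2u^\pm v$ has conditional density at least $4^{-d}$ on $Q(1)$. So the law of $2u^\pm v$ gives weight $p$ to the uniform distribution on $Q(1)$.

Apply Corollary 1 to every layer, input, sign and block. There are at most $2\ell w^2$ applications, so all succeed with probability at least $1-\varepsilon$. This event does not depend on the target network.

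On this event, let $z\in Q(1)$ be a block of column $j$ of $\mathbf W_i$. Since $k\ge4$, we have $\pm2z\in Q(\sqrt k)$. Choose $k$ neurons of the first set whose vectors $2u^+v$ sum to within $\varepsilon'$ of $2z$. Choose $k$ neurons of the second set in the same way for $-2z$. Keep only the edges from these neurons into the block. Finally, delete the incoming edge of each unused neuron.

**Error.** The two pruned layers compute $\mathbf W^+\sigma(x)-\mathbf W^-\sigma(-x)$, where the entries of $\mathbf W^\pm$ are within $\varepsilon'/2$ of those of $\mathbf W_i$. This differs from $\mathbf W_ix$ by at most $w\varepsilon'|x|\le\varepsilon|x|/(2\ell)$.

Let $e_i$ be the largest error on the unit ball after $i$ target layers. Since $\sigma$ is 1-Lipschitz and $\|\mathbf W_i\|\le1$,
$$1+e_i\le\Big(1+\frac\varepsilon{2\ell}\Big)(1+e_{i-1}).$$
So $e_\ell\le e^{\varepsilon/2}-1\le\varepsilon$.

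**Density.** The two layers keep at most $4kw_{i-1}w_i$ weights out of at least $2nw_{i-1}w_i$. The density is therefore at most $2k/n\le\gamma$. ∎
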